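# Two-sided, dataset-specific privacy amplification for shuffled multidimensional categorical data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multidimensional categorical data; Shuffled differential privacy; Privacy amplification; Per-instance privacy

## Abstract

Shuffling amplifies the privacy of the Multiple Hash Mechanism (MHM), which collects $d$ categorical attributes from each of $n$ users with local budget $\epsilon_l$. Its existing analysis gives one upper bound for all datasets. We bound the privacy curve of a given pair of neighboring datasets from both sides, using one sum of independent variables. Assume that the hash range has size at least $de^{\epsilon_l}$, as recommended for MHM. For $2\le s\le m_*/3200$, the bounds have relative error $54\sqrt{s/m_*}$ in scale and additive error $48e^{-s}$. Here $m_*$ measures the smallest crowd in which an occurring attribute value can hide, and is always at least $(n-1)/\max(2,e^{\epsilon_l})$. The constants do not depend on the dimension, the domain sizes or the hash family. We also prove a guarantee that does not deteriorate with $\epsilon_l$ when enough other users hold the values in the changed record. The two-sided bound extends, with additive error $30e^{\epsilon_l/2-s}$, to every $\epsilon_l$-locally private randomizer with finitely many outputs when $n\ge3200e^{\epsilon_l}s$.

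## 1. Introduction

Frequency tables over categorical attributes support marginal queries, range queries and many learning tasks. In the shuffle model, users randomize their records, and a shuffler removes the link between reports and senders. This allows less local noise for the same central guarantee. How much less depends on how accurately the effect of shuffling can be computed.

N. Wang et al. (2025) introduced MHM for this task. Their Theorem 1 gives the mean of a privacy amplification random variable and bounds its range and second moment. The privacy blanket of Balle et al. (2019) then yields a central guarantee. This analysis counts only the noise common to all possible records. It gives no lower bound, and it ignores the protection supplied by users who share a value with the target. Choosing another common component cannot help, since the maximal blanket is already the best one (Su et al., 2025).

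We replace the amplification variable by a *score* that depends on the actual dataset. With $\lambda=e^{\epsilon_l}$ and hash range size $g$, the contributions are as follows.

(1) For MHM with $g\ge d\lambda$, the score determines the privacy curve of a neighboring pair up to relative error $O(\sqrt{s/m_*})$ and additive error $O(e^{-s})$, provided $2\le s\le m_*/3200$ (Theorem 1). Once $n$ exceeds a constant multiple of $\lambda s$, this covers every pair.

(2) For $g\ge d\lambda$, if each value in the two differing records is held by at least $m\ge800\ln(6/\delta)$ other users, then $\epsilon=O(\sqrt{\ln(1/\delta)/m})$ for that pair, however large $\epsilon_l$ is (Theorem 2, for $\delta\le1/2$).

(3) The two-sided bound holds for all pure local randomizers with finitely many outputs when $n\ge3200\lambda s$, with additive error $O(\sqrt\lambda e^{-s})$ (Theorem 3).

(4) In a moderate deviation regime we obtain the exact leading constant of $\epsilon$ for each pair. For binary attributes, large $\lambda$ and the recommended $g$, even the worst pair has asymptotically at most half the blanket variance (Corollaries 1 and 2).

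Section 2 discusses earlier work and Section 3 fixes notation. Section 4 analyzes MHM, and Section 5 treats general randomizers. Section 6 compares the bounds, and Section 7 concludes.

## 2. Related work

Amplification by shuffling was established by Erlingsson et al. (2019) and Cheu et al. (2019). Later bounds rest on the blanket (Balle et al., 2019) or on clones (Feldman et al., 2021). S. Wang et al. (2024) refine the clone analysis for specific randomizers, although Su et al. (2025) report a gap in the reduction used there. Su et al. also prove that the blanket is optimal among decompositions. Takagi and Liew (2026) place the worst-case curve of a fixed randomizer in an asymptotic band, which closes only under a structural condition.

The closest work is Shvets (2026). It identifies the covariance and score used below, and linearizes the likelihood ratio for binary inputs, a fixed randomizer and compositions bounded away from the extremes. Its privacy curve has additive error $O(1/n)$ and covers $\epsilon=O(n^{-1/2})$, so it does not resolve $\delta\le1/n$. When one dataset is constant, the likelihood ratio is exactly linear (Girgis et al., 2021). Our contribution is a finite-sample comparison with the score for arbitrary datasets, with exponentially small additive error. Table 1 summarizes the differences.

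**Table 1.** Closest analyses of shuffling.

| Work | Datasets | Result | Main restriction |
|---|---|---|---|
| N. Wang et al. (2025) | Worst case | Upper bound | Common noise only |
| Su et al. (2025); Takagi and Liew (2026) | Worst case | Upper and lower bounds | The bounds need not match |
| Shvets (2026) | Given pair | Local asymptotics | Binary input, fixed randomizer |
| Theorems 1 and 3 | Given pair | Two-sided, finite $n$ | Large crowds, or $n\gtrsim\lambda s$ |

Guarantees for a given pair follow the per-instance viewpoint of Y.-X. Wang (2019). That sampling protects common values is known from Chaudhuri and Mishra (2006), Li et al. (2012) and Gehrke et al. (2012). Lemma 4 combines this idea with the blanket and with the clone idea of attributing a report to another user. Lemma 3 uses the classical tools of random-subset decoupling and contraction (see Vershynin, 2018, Chapter 6).

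## 3. Preliminaries

### 3.1. Differential privacy

All sets are finite, and $\|\cdot\|$ is the $\ell_1$ norm. For a measure $\mu$ and a function $f$, write $\mu(f)=\sum_y\mu(y)f(y)$. Juxtaposition denotes a pointwise product.

The hockey-stick divergence is $D_\alpha(A\|B)=\sum_H(A(H)-\alpha B(H))_+$. A mechanism is $(\epsilon,\delta)$-DP if $D_{e^\epsilon}\le\delta$ for its output laws on every ordered pair of neighboring datasets. A randomizer with laws $r_x$ is $\epsilon_l$-LDP if $r_x\le\lambda r_{x'}$ for all $x,x'$. We take $\lambda>1$.

For a signed measure $A$ and a distribution $B$, put
$$\Delta_\theta(A\mid B)=\sum_H\big(|A(H)|-\theta B(H)\big)_+ .$$
Clipping the ratio $A/B$ gives $A=\Lambda B+e$ with $|\Lambda|\le\theta$ and $\|e\|=\Delta_\theta(A\mid B)$. For two distributions,
$$D_{1+\theta}(A\|B)\le\Delta_\theta(A-B\mid B)\le D_{1+\theta}(A\|B)+D_{1+\theta}(B\|A).\tag{1}$$

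The shuffler's output is equivalent to the multiset $H$ of reports. Let $*$ denote convolution under multiset union. It is bilinear, commutative and associative, and $\|A*B\|\le\|A\|\|B\|$. For a random variable $Z$, let $\langle Z\rangle$ be the signed measure with density $\mathbb E[Z\mid H]$ relative to the law of $H$.

### 3.2. Problem definition

Let $N=n-1$, and fix $D=(x,z_1,\dots,z_N)$ and $D'=(x',z_1,\dots,z_N)$. Put
$$P=r_x,\qquad Q=R_0=r_{x'},\qquad R_i=r_{z_i},\qquad v=P-Q .$$
For $S\subseteq[N]$, let $G_S$ be the convolution of the $R_i$ with $i\in S$. Write $G=G_{[N]}$ and $G_{-i}=G_{[N]\setminus\{i\}}$. We seek the privacy curve
$$\delta_{D,D'}(\epsilon)=D_{e^\epsilon}(P*G\,\|\,Q*G).$$

In MHM, a user draws hash functions $h=(h_1,\dots,h_d)$ with range $[g]$ and reports $y=(h,k)$ with $k\in[g]$. We allow any distribution of $h$ that is the same for all users and independent of their records. The report *hits* $x$ if $k=h_j(x_j)$ for some $j$. Given $h$, each hitting value has probability $p=\lambda/(d\lambda+g-d)$, and the other values share the remaining probability equally.

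Let $\omega$ be the law of $(h,k)$ for uniform $k$. Let $\gamma=g/(d\lambda+g-d)$, and let $\ell$ be the number of distinct values $h_j(x_j)$. Then
$$r_x=\gamma\omega\rho_x,\qquad 
\rho_x(y)=\begin{cases}\lambda,&y\text{ hits }x,\\[2pt] 1+(\lambda-1)\dfrac{d-\ell}{g-\ell},&\text{otherwise.}\end{cases}\tag{2}$$

**For MHM we assume $g\ge d\lambda$ throughout.** Then $\gamma\ge1/2$ and $1\le\rho_x\le\lambda$, and $\rho_x\le2$ on reports that do not hit $x$. The value of $g$ recommended in Eq. (3) of N. Wang et al. (2025) lies between $d(\lambda+1)$ and $d(\lambda+3)$.

**Definition 1 (Crowd size).** Let $N_j(c)$ be the number of $i\in[N]$ with $z_{ij}=c$. The crowd size of value $c$ in attribute $j$ is
$$m_j(c)=N_j(c)+\frac{N-N_j(c)}{\lambda}.$$
Let $m$ be the minimum of $N/2$ and the crowd sizes of all values in $x$ and $x'$. Let $m_*$ be the minimum of $N/2$ and the crowd sizes of all values occurring in $D$ or $D'$. With $J=\{j:x_j\ne x'_j\}$, put
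$$\Gamma=\frac1d\sum_{j\in J}\left(\frac1{m_j(x_j)}+\frac1{m_j(x'_j)}\right).$$

For every pair, $m\ge m_*\ge N/\max(2,\lambda)$ and $\Gamma\le2/m$.

### 3.3. Existing methods

**The blanket bound.** Let $L_i$ be independent copies of $(P(Y)-e^\epsilon Q(Y))/\omega(Y)$ with $Y\sim\omega$. Let $B_i$ be independent Bernoulli($\gamma$) variables. Balle et al. (2019) show that
$$\delta_{D,D'}(\epsilon)\le\mathbb E\Big(\frac1{\gamma n}\sum_{i=1}^nB_iL_i\Big)_+ .$$
At $\epsilon=0$, the bound that Theorem 1 of N. Wang et al. (2025) gives for the variance of this sum simplifies to
$$\sigma_B^2=\frac{2(1-\gamma)(\lambda-1)}n.\tag{3}$$

We use two further known results. The first is needed only in Section 5.

**Lemma 1** (Feldman et al., 2021, Theorem 3.1). *If $0<\delta\le1$ and $n\ge16\lambda\ln(4/\delta)$, shuffling $n$ reports of an $\epsilon_l$-LDP randomizer is $(\epsilon,\delta)$-DP with $e^\epsilon-1=8\sqrt{\lambda\ln(4/\delta)/n}+8\lambda/n$.*

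**Lemma 2.** *Let $X$ be a sum of martingale differences bounded in absolute value by $c$, whose conditional variances total at most $\nu$.*

*(a) (Freedman, 1975; Boucheron et al., 2013, Section 2.4.) For $0\le t<3/c$ and $q>0$,*
$$\ln\mathbb Ee^{tX}\le\frac{\nu t^2}{2(1-ct/3)},\qquad \Pr\big(|X|>\sqrt{2\nu q}+cq/3\big)\le2e^{-q}.$$

*(b) (Kolmogorov; see Stout, 1974, Theorem 5.2.2.) Suppose the summands are independent and $\operatorname{Var}X=\nu$. If $q\to\infty$ and $cq/\sqrt\nu\to0$, then $\Pr(X>q\sqrt\nu)=e^{-(1+o(1))q^2/2}$.*

## 4. Privacy amplification for a given pair of datasets

Section 4.1 shows that a coarse amplification bound implies a sharp two-sided one. Section 4.2 proves a coarse bound in terms of crowds, and Section 4.3 applies both to MHM.

### 4.1. The score variable

Restrict the alphabet to the common support of the local laws. The linear map $\varphi\mapsto\sum_{i=0}^N(\varphi-R_i(\varphi))R_i$ is symmetric, with quadratic form $\sum_i\operatorname{Var}_{R_i}\varphi$. Its kernel consists of the constants, so its range consists of the measures of total mass zero. Hence there is a function $\varphi$, unique up to a constant, with
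$$v=\sum_{i=0}^N\psi_iR_i,\qquad \psi_i=\varphi-R_i(\varphi).\tag{4}$$

For independent $Y_i\sim R_i$, define the *score* and its variance by
$$T=\sum_{i=0}^N\psi_i(Y_i),\qquad \sigma^2=\operatorname{Var}T .$$
The score is a function of the multiset $H=\{Y_0,\dots,Y_N\}$. By (4), $v(f)=\sum_i\operatorname{Cov}_{R_i}(\varphi,f)$ for every $f$. Thus, by Cauchy–Schwarz,
$$\sigma^2=v(\varphi),\qquad v(f)^2\le\sigma^2\sum_{i=0}^N\operatorname{Var}_{R_i}f.\tag{5}$$
Also $\sigma^4=v(\psi_i)^2\le(\sum_yv^2/R_i)\operatorname{Var}_{R_i}\varphi$ for each $i$. Summing over $i$ gives
$$\sigma^2\le\frac1n\max_i\sum_y\frac{v(y)^2}{R_i(y)}.\tag{6}$$

**Lemma 3.** *Let $S$ be a uniformly random subset of $[N]$, and let $0\le\theta<1/3$. Suppose that for every $i\in[N]$,*
$$\mathbb E_S\,\Delta_\theta\big((R_i-Q)*G_S\mid Q*G_S\big)\le\tau.\tag{7}$$
*Put $\zeta=2\tau\sum_{i=1}^N\mathbb E|\psi_i(Y_i)|$. Then for all $\epsilon\ge0$, with $u=e^\epsilon-1$,*
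$$\mathbb E\big((1-3\theta)T-u\big)_+-\zeta\ \le\ \delta_{D,D'}(\epsilon)\ \le\ \mathbb E\big((1+3\theta)T-u\big)_++\zeta .$$

**Proof.** (1) *The remainder.* We have $\langle T\rangle=(\psi_0Q)*G+\sum_{i\ge1}(\psi_iR_i)*Q*G_{-i}$. Convolving (4) with $G$ and subtracting gives
$$v*G-\langle T\rangle=\sum_{i=1}^N(\psi_iR_i)*(R_i-Q)*G_{-i}.\tag{8}$$

(2) *Decoupling.* By clipping, write
$$(R_i-Q)*G_S=\Lambda_{i,S}\,(Q*G_S)+e_{i,S},$$
where $|\Lambda_{i,S}|\le\theta$ and $\mathbb E_S\|e_{i,S}\|\le\tau$. Let $H_S$ be the multiset of $Y_0$ and the $Y_l$ with $l\in S$. For any fixed $S$ not containing $i$, the $i$th term of (8) equals
$$\big\langle\psi_i(Y_i)\Lambda_{i,S}(H_S)\big\rangle+(\psi_iR_i)*e_{i,S}*G_{[N]\setminus(S\cup\{i\})}.$$
Take $S$ independent of the reports. Multiply by $2\cdot\mathbf 1\{i\notin S\}$, which has mean one, then average over $S$ and sum over $i$. This yields
$$\|v*G-\langle T+Z\rangle\|\le\zeta,\qquad Z=2\sum_{i\in[N]\setminus S}\Lambda_{i,S}(H_S)\psi_i(Y_i).$$
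Put $X=T+\mathbb E[Z\mid H]$. Since $\delta_{D,D'}(\epsilon)$ is the mass of the positive part of $v*G-u\,(Q*G)$,
$$|\delta_{D,D'}(\epsilon)-\mathbb E(X-u)_+|\le\zeta.\tag{9}$$

(3) *Contraction.* Define
$$Z^\pm=\theta\psi_0(Y_0)+2\sum_{i\in[N]\setminus S}\big(\theta\pm\Lambda_{i,S}(H_S)\big)\psi_i(Y_i).$$
We claim that $\mathbb EF(Z^\pm)\le\mathbb EF(4\theta T)$ for every convex $F$.

If $\xi$ is centered and independent of $A$, then $c\mapsto\mathbb EF(A+c\xi)$ is convex and minimal at zero. It is therefore nondecreasing for $c\ge0$. Condition on $S$, $Y_0$ and $(Y_l)_{l\in S}$. The coefficients of the remaining $\psi_i(Y_i)$ are now constants in $[0,4\theta]$, and we raise them one at a time to $4\theta$. Next condition on $S$ alone. All coefficients are constants, and we raise those with index in $S\cup\{0\}$ to $4\theta$. This proves the claim.

Let $\pi(t)=\mathbb E(T-t)_+$. The claim and Jensen's inequality give
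$$\mathbb E\big(\mathbb E[Z^\pm\mid H]-4\theta t\big)_+\le4\theta\pi(t).$$

(4) *Comparison.* Because $S$ is independent of the reports, $\mathbb E[Z^\pm\mid H]=\theta T\pm\mathbb E[Z\mid H]$. Hence
$$X=(1-\theta)T+\mathbb E[Z^+\mid H],\qquad (1+\theta)T=X+\mathbb E[Z^-\mid H].$$
Subadditivity of the positive part gives
$$\mathbb E\big(X-(1+3\theta)t\big)_+\le(1+3\theta)\pi(t),$$
$$(1+\theta)\pi(t)\le\mathbb E\big(X-(1-3\theta)t\big)_++4\theta\pi(t).$$
Take $t=u/(1+3\theta)$ in the first inequality and $t=u/(1-3\theta)$ in the second, and apply (9). □

### 4.2. Hiding in a crowd

The next lemma counts all users who could have sent the target's report. It does not assume local privacy.

**Lemma 4.** *Let $P,Q,\omega,R_1,\dots,R_N$ be distributions with $R_i\ge\kappa\omega$, where $0<\kappa\le1/2$. Put*
$$U=\max(P,Q),\quad w_i=\min(R_i,U),\quad W=\sum_{i=1}^Nw_i,\quad V=\sum_{y:\,U(y)>0}\frac{v(y)^2}{W(y)}.$$
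*Suppose $U\le bW$, $s\ge2$ and $400bs\le\kappa$. Then*
$$\Delta_\theta(v*G\mid Q*G)\le6e^{-s}\quad\text{for}\quad\theta=6\sqrt{Vs/\kappa}+2bs/\kappa .$$

**Proof.** Ratios are set to zero where $U=0$. Fix a signed measure $f$ with $|f|\le U$. Put $\bar f=\sum_yf(y)$, $V_f=\sum_yf^2/W$ and
$$\eta_f=4.5\sqrt{V_fs/\kappa}+1.4\,bs/\kappa .$$
We first prove
$$\Delta_{\eta_f}\big((f-\bar f\omega)*G\mid\omega*G\big)\le(2\|f\|+\eta_f)e^{-s}.\tag{10}$$

(1) *Attributing the report to another user.* Let $a=\kappa/2\le1/4$ and write $R_i=a\omega+(1-a)R_i'$. Then $w_i\le R_i\le2(1-a)R_i'$. Draw independent $B_i\sim\mathrm{Bernoulli}(a)$. Draw $Y_i$ from $\omega$ if $B_i=1$, and from $R_i'$ otherwise. In this proof $Y_0\sim\omega$, so $H$ has law $\omega*G$. Let $G^B$ and $G^B_{-i}$ be the conditional versions of $G$ and $G_{-i}$ given $B$.

Let $\widehat W=a^{-1}\sum_iB_iw_i$, and let $\widehat W_i$ be the same sum with $B_i$ set to one. Define
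$$\xi_i=\frac f{\max(\widehat W_i,\,0.9W)},\qquad 
f^B=\frac1a\sum_iB_i\xi_iw_i=\frac{f\,\widehat W}{\max(\widehat W,\,0.9W)}.$$
Since $w_i\le bW$, the Chernoff bound gives
$$\Pr\big(\widehat W(y)<0.9W(y)\big)\le e^{-a/(200b)}\le e^{-s}.$$
Therefore $\mathbb E\|f-f^B\|\le\|f\|e^{-s}$. Now put
$$X=\sum_{i=1}^NX_i,\qquad X_i=\frac{(1-B_i)\,\xi_i(Y_i)\,w_i(Y_i)}{(1-a)R_i'(Y_i)},$$
with $X_i=0$ when $B_i=1$. Neither $\xi_i$ nor $G^B_{-i}$ depends on $B_i$, so
$$\mathbb E[f^B*G^B]=\sum_i\omega*\mathbb E\big[(\xi_iw_i)*G^B_{-i}\big]=\langle X\rangle .$$
It follows that
$$\|f*G-\langle X\rangle\|\le\|f\|e^{-s},\qquad|\mathbb EX-\bar f|\le\|f\|e^{-s}.\tag{11}$$

(2) *Concentration.* Consider the Doob martingale of $X$ that reveals $B_1,\dots,B_N$ and then $Y_1,\dots,Y_N$. Given $B$, the $X_i$ are independent. Since $|\xi_i|\le|f|/(0.9W)$,
$$|X_i|\le\frac{20b}9,\qquad\sum_i\mathbb E[X_i^2\mid B]\le\frac{2V_f}{0.81(1-a)}\le\frac{1.65V_f}\kappa .$$

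For the first $N$ steps, note that
$$\mathbb E[X\mid B]=\sum_i\frac{1-B_i}{1-a}\,w_i(\xi_i).$$
Put $A_l=\sum_yw_l|f|/W$. As $\|w_l\|\le1$, we have $A_l\le b$ and, by Cauchy–Schwarz, $\sum_lA_l^2\le V_f$. Flipping $B_l$ changes the $l$th term by at most $A_l/(0.9(1-a))$. It changes every other $\xi_i$ by at most $|f|w_l/(0.81aW^2)$. The total change is thus at most
$$\frac43\Big(\frac1{0.9}+\frac2{0.81\kappa}\Big)A_l\le\frac{4.04A_l}\kappa .$$
The conditional variances of these steps total at most $a(4.04/\kappa)^2V_f\le8.17V_f/\kappa$.

Lemma 2(a) now applies with $\nu=10V_f/\kappa$ and $c=4.04b/\kappa$. It gives $\Pr(|X-\mathbb EX|>q\eta_f/s)\le2e^{-q}$ for $q\ge s$. Integrating,
$$\mathbb E(|X-\mathbb EX|-\eta_f)_+\le2\eta_fe^{-s}/s\le\eta_fe^{-s}.$$
Jensen's inequality and (11) prove (10).

(3) *Changing the reference law.* Apply (10) to $f=v$ and $f=Q$. Since $V\le2b$ and $V_Q\le b$, we have $\eta_v<1/3$ and $\eta_Q<1/4$. Hence there are nonnegative measures $e_1,e_2$ with
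$$|v*G|\le\eta_v\,(\omega*G)+e_1,\qquad\omega*G\le\tfrac43(Q*G+e_2),$$
where $\|e_1\|\le\frac{13}3e^{-s}$ and $\|e_2\|\le\frac94e^{-s}$. Substitute the second inequality into the first. The coefficient of $Q*G$ is $\frac43\eta_v\le\theta$, and the remaining mass is at most $\frac{16}3e^{-s}$. □

### 4.3. Privacy amplification analysis for MHM

Lemma 5 expresses the preceding quantities through crowd sizes.

**Lemma 5.** *For MHM with $g\ge d\lambda$:*

1. *$U\le W/m$ and $V\le3\Gamma/4$.*
2. *$|\psi_i|\le4/m$, $\ \sum_i\mathbb E|\psi_i(Y_i)|\le4$ and $\sigma^2\le3\Gamma/2$.*
3. *Suppose also that $\lambda\ge2$, $g\le4d\lambda$ and $m\ge1$, and that $h_1,\dots,h_d$ are independent, each with uniform 3-wise independent values. Then $\sigma^2\ge\Gamma/240$.*

**Proof.** (1) If $k=h_j(c)$ with $c\in\{x_j,x_j'\}$, then $U=\lambda\gamma\omega$ and $w_i=R_i$. By (2), $W\ge\lambda\gamma\omega\,m_j(c)$. If the report hits neither record, then $U\le2\gamma\omega$ and $W\ge N\gamma\omega$. So $U\le W/m$.

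Reports hitting both records have $v=0$. A report hitting exactly one does so through some $j\in J$, and has $|v|\le(\lambda-1)\gamma\omega$. The event $k=h_j(c)$ has $\omega$-mass $1/g$, so its contribution to $V$ is at most
$$\frac{(\lambda-1)^2\gamma}{g\lambda\, m_j(c)}\le\frac{1-\gamma}{d\,m_j(c)}.$$
On the remaining reports, let $\ell,\ell'$ be the numbers of distinct hash values of $x,x'$. Then $|\ell-\ell'|\le|J|$, and
$$|\rho_x-\rho_{x'}|=\frac{(\lambda-1)(g-d)|\ell-\ell'|}{(g-\ell)(g-\ell')}\le\frac{|J|}d\le1.\tag{12}$$
These reports contribute at most $\gamma|J|/(dN)\le\gamma\Gamma/2$. Altogether $V\le(1-\gamma/2)\Gamma\le3\Gamma/4$.

(2) Put $W^+=\sum_{i=0}^NR_i\ge W$ and
$$K(y,y')=\frac{\sum_{i=0}^NR_i(y)R_i(y')}{W^+(y)}.$$
Every row of this Markov kernel dominates $\gamma\omega$. So $K$ contracts by the factor $1-\gamma$ both the oscillation of functions and the norm of measures of mass zero.

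Equation (4) reads $\varphi=v/W^++K\varphi$. Since $|v|/W^+\le1/m$, the oscillation of $\varphi$ is at most $2/(\gamma m)\le4/m$. This bounds $|\psi_i|$.

Normalize $\varphi$ by $W^+(\varphi)=0$. The measure $\mu=\varphi W^+$ has mass zero and satisfies $\mu=v+\mu K$. Since $\|v\|\le2(1-\gamma)\le1$, we get $\|\mu\|\le2$. Thus $\sum_i\mathbb E|\psi_i(Y_i)|\le2\|\mu\|\le4$.

Now normalize instead by $\omega(\varphi)=0$. Cauchy–Schwarz for the measure $R_i-\gamma\omega$ gives $R_i(\varphi)^2\le(1-\gamma)R_i(\varphi^2)$, so $\sigma^2\ge\gamma W^+(\varphi^2)$. Also $\sigma^4=v(\varphi)^2\le V\,W^+(\varphi^2)$. Hence $\sigma^2\le V/\gamma\le3\Gamma/2$.

(3) Let $I_{j,c}=\mathbf 1\{k=h_j(c)\}$ and
$$f=\sum_{j\in J}\Big(\frac{I_{j,x_j}}{m_j(x_j)}-\frac{I_{j,x'_j}}{m_j(x'_j)}\Big).$$
Consider these indicators for one user. Those of values she does not hold are Bernoulli($1/g$), independent of each other and of the rest. Those of values she holds have mean $p$ and pairwise product moments $p/g\le p^2$. Their covariance matrix is therefore at most $p$ times the identity.

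It follows that $v(f)=(p-1/g)d\Gamma$. Using $1/g\le2p/\lambda$ and $m\ge1$,
$$\sum_{i=0}^N\operatorname{Var}_{R_i}f\le\sum_{j\in J}\ \sum_{c\in\{x_j,x_j'\}}\frac{p\,(2m_j(c)+1)}{m_j(c)^2}\le3pd\Gamma .$$
Finally, $(p-1/g)/p=(1-1/\lambda)(1-d/g)\ge1/4$ and $pd\ge1/5$. Now (5) gives $\sigma^2\ge\Gamma/240$. □

We can now prove the main result.

**Theorem 1.** *Consider MHM with $g\ge d\lambda$, any attribute domains and any hash distribution. Let $D,D'$ be neighbors, let $2\le s\le m_*/3200$, and put $\beta=54\sqrt{s/m_*}$. Then for every $\epsilon\ge0$, with $u=e^\epsilon-1$,*
$$\mathbb E\big((1-\beta)T-u\big)_+-48e^{-s}\ \le\ \delta_{D,D'}(\epsilon)\ \le\ \mathbb E\big((1+\beta)T-u\big)_++48e^{-s}.\tag{13}$$

**Proof.** We verify (7) for a fixed $i$. Add distinct new symbols $\bot_1,\dots,\bot_N$ to the alphabet. Let $\widetilde R_l$ be the equal mixture of $R_l$ and the point mass at $\bot_l$, and let $\widetilde G$ be the convolution of these laws. The new symbols reveal which users sent ordinary reports. So the left side of (7) equals $\Delta_\theta((R_i-Q)*\widetilde G\mid Q*\widetilde G)$.

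Apply Lemma 4 to the pair $R_i,Q$ and the laws $\widetilde R_l$, with $\kappa=1/4$. Passing from $R_l$ to $\widetilde R_l$ at most halves $W$. Lemma 5(1), for the records $z_i$ and $x'$, therefore permits $b=2/m_*$. Also $V\le b\|R_i-Q\|\le b$ and $400bs\le\kappa$. Since
$$6\sqrt{8s/m_*}+16s/m_*\le18\sqrt{s/m_*}<1/3,$$
condition (7) holds with $\theta=\beta/3$ and $\tau=6e^{-s}$. Lemma 5(2) gives $\zeta\le48e^{-s}$, and Lemma 3 completes the proof. □

Theorem 1 remains valid with $m_*$ replaced by its lower bound $N/\max(2,\lambda)$. Maximizing (13) over pairs then bounds the ordinary worst-case privacy curve from both sides.

For an upper bound alone, only the values in the changed record need large crowds.

**Theorem 2.** *Consider MHM with $g\ge d\lambda$ and any hash distribution. Let $0<\delta\le1/2$ and $s=\ln(6/\delta)$, and suppose $m\ge800s$. Then $\delta_{D,D'}(\epsilon)$ and $\delta_{D',D}(\epsilon)$ are at most $\delta$ for*
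$$e^\epsilon-1=7.4\sqrt{\Gamma s}+4s/m\ \le\ 11\sqrt{s/m}.$$

**Proof.** By Lemma 5(1), Lemma 4 applies with $\kappa=1/2$, $b=1/m$ and $V\le3\Gamma/4$. Now use (1) and $\Gamma\le2/m$. The hypotheses are symmetric in $x$ and $x'$. □

## 5. Extension to general local randomizers

Lemma 3 does not use the structure of MHM. It can therefore sharpen a generic amplification bound in the same way.

**Theorem 3.** *Consider any $\epsilon_l$-LDP randomizer with finitely many outputs. Let $s\ge2$ and $n\ge3200\lambda s$. Then (13) holds for every neighboring pair, with $\beta=54\sqrt{\lambda s/n}$ and with $48e^{-s}$ replaced by $30\sqrt\lambda\,e^{-s}$.*

**Proof.** Put $\theta=\beta/3<1/3$. If $|S|+1\ge n/4$, Lemma 1 applies to $|S|+1$ reports with $\delta=4e^{-s}$. It gives
$$e^\epsilon-1\le16\sqrt{\lambda s/n}+32\lambda/n\le\theta .$$
By (1), the quantity averaged in (7) is then at most $8e^{-s}$. It is always at most $2$, and Hoeffding's inequality gives $\Pr(|S|+1<n/4)\le e^{-N/8}\le e^{-s}$. So (7) holds with $\tau=10e^{-s}$.

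Local privacy gives $|v|\le\lambda R_i$, so (6) yields $\sigma^2\le2\lambda/n$. Hence $\sum_i\mathbb E|\psi_i(Y_i)|\le\sqrt n\,\sigma\le\sqrt{2\lambda}$. Apply Lemma 3. □

## 6. Comparison with existing bounds

The comparisons in this section are analytical and concern MHM with $g\ge d\lambda$.

### 6.1. Results for a given pair

**Corollary 1.** *Take any sequence of MHM instances and neighboring pairs, along which all parameters may vary. Suppose that $\delta\to0$, $\delta\le\sigma^2$ and $\ln(1/\delta)=o(\min\{m_*,\sigma^2m^2\})$. Then the least $\epsilon$ with $\delta_{D,D'}(\epsilon)\le\delta$ is*
$$(1+o(1))\,\sigma\sqrt{2\ln(\sigma/\delta)}.$$

**Proof.** We have $\sigma^2\le3/m_*\to0$. So $\ln(\sigma/\delta)$ eventually lies between $\frac12\ln(1/\delta)$ and $\ln(1/\delta)$. Let $q$ be a fixed positive multiple of $\sqrt{\ln(\sigma/\delta)}$. Then $q\to\infty$ and $q/(m\sigma)\to0$, and the summands of $T$ are bounded by $4/m$. Moreover,
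$$\sigma\Pr\big(T>(q+1)\sigma\big)\le\mathbb E(T-q\sigma)_+\le\frac\sigma q\,e^{-q^2}\,\mathbb Ee^{qT/\sigma}.$$
Lemma 2 thus gives $\mathbb E(T-q\sigma)_+=\sigma e^{-(1+o(1))q^2/2}$.

Apply Theorem 1 with $s=\ln(96/\delta)$. Its additive error is $\delta/2$, and $\beta\to0$. The least admissible $e^\epsilon-1$ is therefore $(1+o(1))\sigma\sqrt{2\ln(\sigma/\delta)}$. This tends to zero, so $\epsilon$ has the same expansion. □

**Discussion.** Under the assumptions of Lemma 5(3), the blanket variance $\sigma_B^2$ has order $\lambda/n$, while $\sigma^2$ has order $\Gamma$. If the changed values each have frequency at least $F$ among the other users, then $\Gamma\le2/(FN)$. The variance is then smaller by a factor of order at least $\lambda F$.

For example, let $n=10^6$ and $\delta=10^{-6}$. Suppose each value in $x$ and $x'$ is held by at least $10^5$ other users. Theorem 2 gives $\epsilon<0.13$ for every $d$ and every $\epsilon_l$, although no other user need share the whole record.

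This guarantee concerns the given pair. It can be used to choose $\epsilon_l$ only when lower bounds on the crowd sizes are public.

### 6.2. Results for the worst case

**Corollary 2.** *Suppose all attributes are binary, $d\lambda\le g\le4d\lambda$, $\lambda\to\infty$, $\delta\le1/n$ and $\lambda\ln(1/\delta)=o(n)$. Then shuffled MHM is $(\epsilon,\delta)$-DP with*
$$\epsilon=\Big(\frac1{\sqrt2}+o(1)\Big)\sigma_B\sqrt{2\ln(\sigma_B/\delta)}.$$

**Proof.** For $j\in J$, every record $z$ has $z_j\in\{x_j,x'_j\}$. So $\rho_z=\lambda$ on one of the events $k=h_j(x_j)$ and $k=h_j(x'_j)$. Splitting the reports as in Lemma 5(1) and using (12),
$$\sum_y\frac{v^2}{r_z}\le\frac{d(\lambda-1)^2\gamma}g\Big(1+\frac1\lambda\Big)+1\le(1-\gamma)\lambda+1.$$
By (6), every pair satisfies
$$\sigma^2\le\bar\sigma^2:=\frac{(1-\gamma)\lambda+1}n=\Big(\frac12+o(1)\Big)\sigma_B^2 .$$
Here $\bar\sigma^2$ has order $\lambda/n$, $\delta\le\bar\sigma^2$, and $m\ge m_*\ge N/\lambda$. The upper estimate in the proof of Corollary 1 needs only an upper bound on the variance. It therefore applies with $\bar\sigma$, uniformly over pairs. □

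**Discussion.** A larger blanket does not recover this factor of two in variance. In the setting of Corollary 2, take hash functions as in Lemma 5(3) and records that differ in every attribute. Any blanket is at most $\min(P,Q)$, so its variance is at least $n^{-1}\sum_yv^2/\min(P,Q)$.

The expected number of colliding pairs among the $2d$ hash values is at most $2d^2/g=o(d)$. With probability $1-o(1)$, there are thus $(2-o(1))d$ values of $k$ that hit exactly one record, and the other record has $\rho=1+o(1)$ there. The blanket variance is consequently at least $(1-o(1))\sigma_B^2$.

## 7. Conclusion

For MHM with $g\ge d\lambda$ and sufficiently large crowds, one score variable bounds the privacy curve of a neighboring pair from both sides. The resulting guarantee depends on how common the changed values are. The two-sided comparison also holds for every pure local randomizer with finitely many outputs once $n\ge3200\lambda s$. The constants have not been optimized, and for moderate $n/\lambda$ a numerically evaluated blanket bound may still give the better worst-case certificate. Reducing these constants is a natural next step.
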